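# Cross-View Collisions: When Shared-Reference Kernel Mean Embeddings Identify Distributions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distribution fusion multi-view clustering (DiFuMVC) embeds distributions from different feature spaces in one Hilbert space, using isolation cells centered on the same reference objects in every view. We ask whether distributions from different views can receive the same kernel mean embedding (KME). For the population kernel, such a collision forces geometric rigidity. *Two arbitrary views:* if two densities on connected domains have equal KMEs, then the views differ there by a single similarity, object by object. No functional relation between the views is assumed. *Many analytic views:* with three or more references, the kernel is characteristic on the disjoint union of any number of full-rank analytic views if and only if no two views are similar. *Manifold views:* for $C^1$ embeddings of a common latent domain, collisions are confined to points where two views are conformal. Exact counterexamples show that the analytic theorem fails with two references, without the radius gate, or for merely smooth views.

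## 1 INTRODUCTION

Distribution fusion compares clusters that are observed through different features of the same objects. DiFuMVC (Anonymous, 2027) does so by sampling $\psi$ reference objects and building a cell around each one in every view. A distribution is recorded by the masses it gives to these cells. Views share the reference identities but keep their own metrics, so all KMEs lie in one space.

That paper proves that the resulting cross-view kernel is positive semidefinite. It also proves that finitely many partitions cannot identify all distributions. It does not determine what infinitely many partitions identify. Single-view theory does not settle this, because a distribution in one view might imitate a distribution in another, or a mixture spread over several others. This leaves a question: *can distributions from geometrically different views have the same embedding?*

One might expect that they can. A KME keeps only one number per cell, and a change of density might compensate for a change of geometry. For plain Voronoi cells, collisions do occur. If $t$ is log-uniform on $(1,2)$, the KME of the view $\log t$ is exactly the average of the KMEs of the views $t$ and $1/t$, at every $\psi$.

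DiFuMVC also cuts each cell off at the distance from its center to the nearest other reference. We show that this *radius gate* makes the embedding rigid. Our contributions are:

- **(I) Two arbitrary views.** Equality of two KMEs forces equal dimensions and a pointwise similarity, for any joint law of the views and any $\psi\ge2$ (Theorem 1).
- **(II) Many analytic views.** For every $\psi\ge3$, we determine all collisions among finite Borel measures on the data domains. The threshold does not depend on the number or dimensions of the views (Theorem 2).
- **(III) Manifold views.** We extend identification to curved $C^1$ data away from conformal points. Two references already suffice when the latent dimension is odd (Theorem 3).

## 2 Related Work

We group earlier results by the spaces they compare and the information they assume.

**Characteristic kernels.** A kernel is characteristic if its KME is injective on probability measures. Sriperumbudur et al. (2010) give a Fourier criterion for translation-invariant kernels, and Caponnetto et al. (2008) study universality of multi-task kernels. Ting et al. (2020, Theorem 2) state a characteristic property for the gated isolation kernel of one view as the number of partitions grows. Qin et al. (2019) study the Voronoi version. We know of no earlier identification theorem for isolation embeddings across views.

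**Recovering geometry or mass.** A map of a Euclidean domain into the same space that preserves all distance comparisons is a similarity (Kleindessner & von Luxburg, 2014; Arias-Castro, 2017). Merlo & de Paula (2017) recover a distribution of voters from Voronoi cell masses when the candidates' positions are known. Theorem 1 assumes only equality of cell masses and recovers the positions and the distribution together.

**Borrowed techniques.** Deducing quasiconformality from the roundness of images of balls is classical; see Väisälä (1971), and Ntalampekos (2024) for a flexible recent form. Separating summands by the location of their singularities is familiar from the identification of ReLU networks (Rolnick & Kording, 2020). Our Voronoi counterexample is an abelian relation in the sense of web geometry (Blaschke & Bol, 1938).

Table 1: Identification results.

| Result | Spaces | Information used | Conclusion |
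|---|---|---|---|
| Ting et al. | one view | cell masses | identifies the distribution |
| Ordinal embedding | two, linked by a map | every comparison | the map is a similarity |
| Theorem 1 | two, any joint law | cell masses of two densities | the views are similar |
| Theorem 2 | any number, analytic and pairwise non-similar | cell masses summed over views | identifies each view's measure |

## 3 Identifying Distributions across Views

### 3.1 Problem setting

An object is a tuple $(X^{(1)},\dots,X^{(V)})$ with law $\pi$ on $\prod_v\mathbb R^{d_v}$. Draw $\psi\ge2$ independent reference objects from $\pi$. This is the infinite-pool version of DiFuMVC's sampling. A finite pool gives a kernel of finite rank, which cannot be characteristic on an infinite domain.

Suppose the references sit at $z_1,\dots,z_\psi$ in view $v$. Set $\phi_j^{(v)}(x)=1$ if $z_j$ is the reference nearest to $x$ and $|x-z_j|\le\min_{l\ne j}|z_j-z_l|$, and set it to $0$ otherwise. Ties go to the least index. Thus $\phi_1^{(v)}$ is the indicator of $\bigcap_{j\ge2}C(z_1,z_j)$, where
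$$C(z,z')=\{x:\ |x-z|\le|x-z'|,\ \ |x-z|\le|z-z'|\}.$$
In $\mathbb R^d$, with $r=|z-z'|$ and a constant $c_d>0$,
$$\bar B(z,r/2)\subset C(z,z')\subset\bar B(z,r),\qquad \operatorname{vol}C(z,z')=c_dr^d. \tag{1}$$

The population cross-view kernel on $\bigsqcup_v\mathbb R^{d_v}$ is
$$\kappa_\psi((p,x),(q,y))=\mathbb E\sum_j\phi_j^{(p)}(x)\phi_j^{(q)}(y).$$
A finite signed measure $\nu=(\nu_1,\dots,\nu_V)$ on this union satisfies
$$\iint\kappa_\psi\,d\nu\,d\nu=\sum_j\mathbb E\Big(\sum_v\int\phi_j^{(v)}d\nu_v\Big)^2.$$
We call $\nu$ *invisible* if this is zero. Two distributions have the same KME exactly when their difference is invisible. Every invisible $\nu$ satisfies
$$\sum_v\nu_v\Big(\bigcap_{j\ge2}C(z_1^{(v)},z_j^{(v)})\Big)=0\quad\text{almost surely}. \tag{2}$$

A *similarity* is a map $S(x)=b+\lambda Ox$ with $\lambda>0$ and $O$ orthogonal. Views $p$ and $q$ are *similar* if $X^{(q)}=S(X^{(p)})$ almost surely for some $S$. In that case $(p,x)$ and $(q,Sx)$ have identical features.

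### 3.2 Regime I: Two arbitrary views

**Theorem 1 (A collision forces a similarity).** *Let $\pi$ be any Borel probability measure on $\mathbb R^d\times\mathbb R^{d'}$, and let $\psi\ge2$. Let $U\subset\mathbb R^d$ and $U'\subset\mathbb R^{d'}$ be connected open sets contained in the supports of the respective marginals. Let $P$ and $Q$ be probability measures on $U$ and $U'$ with densities that are positive almost everywhere on these sets.*

*If $P$ in view 1 and $Q$ in view 2 have the same KME, then $d=d'$ and there is a similarity $S$ such that*
$$Q=S_\#P,\qquad X^{(2)}=S(X^{(1)})\ \text{ almost surely on }\{X^{(1)}\in U\}.$$

Appendix B gives the proof. Equal cell masses first force the joint law onto the graph of a homeomorphism. Small cells make that map conformal, and the asymmetry of the cell then makes its scale factor constant.

Taking $P$ and $Q$ to be the marginals of $\pi$ gives the following.

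**Corollary 1 (Aligning means aligns objects).** *If each of two views has a density that is positive almost everywhere on a connected open set and zero elsewhere, then their KMEs are equal if and only if the views are similar.*

For a fixed kernel on a common space, equality of KMEs constrains only the marginals. With shared references, it also determines the coupling.

### 3.3 Regime II: Many analytic views

Let a latent variable $t$ have an almost everywhere positive density on a connected open set $T\subset\mathbb R^m$. Let $X^{(v)}=f_v(t)$ with $f_v:T\to\mathbb R^{d_v}$ real analytic. The coordinates of $t$ may include shared factors, private factors, and noise. Assume that the set $T^\circ$ on which every $Df_v$ is surjective is nonempty. It is then open and of full measure. The *data domain* of view $v$ is the open set $U_v=f_v(T^\circ)$.

**Theorem 2 (Three references separate all views).** *Let $\psi\ge3$. If no two views are similar, then every invisible $\nu$ satisfies $\nu_v|_{U_v}=0$ for all $v$. Consequently, $\kappa_\psi$ is characteristic on $\bigsqcup_vU_v$ if and only if no two views are similar.*

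The measures may be atomic or singular, and they may have mass outside the data domains. Appendix C gives the proof. In dimension at least two, the gate creates a singularity where two references are equally far from the cell's center. Each view has its own locus of such triples, and only a similar view can cancel the singularity there.

**Corollary 2 (All collisions).** *Let $\psi\ge3$. In each class of similar views, choose a representative $r$ and write $f_v=S_v\circ f_r$. A finite signed measure on $\bigsqcup_vU_v$ is invisible if and only if $\sum_v(S_v^{-1})_\#\nu_v=0$ within each class.*

*Proof.* Moving $\nu_v$ to the representative view does not change its embedding. Apply Theorem 2 to the representatives. □

### 3.4 Regime III: Manifold views

Data often occupy a curved subset of a larger feature space. Keep the latent law, but now let each $f_v:T\to\mathbb R^{d_v}$ be a $C^1$ embedding, with any $d_v\ge m$. Put $g_v=Df_v^\top Df_v$ and define the *conformal set*
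$$E=\{t\in T:\ g_p(t)\text{ and }g_q(t)\text{ are proportional for some }p\ne q\}.$$

**Theorem 3 (Collisions require conformality).** *Suppose that $\psi\ge3$, or that $\psi=2$ and $m$ is odd. If $\nu$ is invisible and each $\nu_v$ is carried by $f_v(T)$, then each $\nu_v$ is carried by $f_v(E)$. In particular, $\kappa_\psi$ is characteristic on $\bigsqcup_vf_v(T\setminus E)$.*

Appendix D reduces this to the next lemma. For a positive definite matrix $g$ and $a=(a_2,\dots,a_\psi)\in(\mathbb R^m)^{\psi-1}$, let $W_g(a)$ be the Lebesgue volume of $\bigcap_jC(0,a_j)$, with distances measured in the norm $(b^\top gb)^{1/2}$. This function is continuous in $a$.

**Lemma 1 (Independence of cell volumes).** *For $\psi$ and $m$ as in Theorem 3, pairwise non-proportional $g_1,\dots,g_V$ give linearly independent functions $W_{g_v}$.*

*Proof.* Suppose $\sum_v\gamma_vW_{g_v}=0$. The case $V=1$ is trivial.

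For $\psi\ge3$, take the pairwise non-similar views $g_v^{1/2}t$ on the unit ball. Let $\nu_v$ be $\gamma_v$ times the image under $g_v^{1/2}$ of Lebesgue measure on a ball large enough to cover every cell. Then $\nu$ is invisible, and Theorem 2 gives $\gamma_v=0$.

For $\psi=2$, $W_g(a)$ is a positive multiple of $(a^\top ga)^{m/2}$. Choose $b,b'$ so that the ratios $b^\top g_vb/b'^\top g_vb'$ are distinct. This excludes only the zeros of finitely many nonzero polynomials. The quadratics $q_v(\tau)=(b+\tau b')^\top g_v(b+\tau b')$ are positive on $\mathbb R$ and pairwise non-proportional. Their roots are therefore simple, nonreal, and not shared. Since $m$ is odd, continuing the relation around a root of $q_v$ changes the sign of its $v$th term alone. Hence $\gamma_v=0$. □

## 4 Ablation of the Hypotheses

We remove one hypothesis at a time and exhibit an exact collision. Items (a)–(c) concern Theorem 2, and items (d)–(e) concern Theorem 1.

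**(a) No radius gate.** Let $t$ have density $1/(t\log2)$ on $(1,2)$. Take the pairwise non-similar views $t$, $\log t$, and $1/t$, with laws $P_1,P_2,P_3$. In the coordinate $t$, the Voronoi boundary between adjacent references is respectively their arithmetic mean $A$, geometric mean $G$, and harmonic mean $H$. The interval $(1,b)$ has mass $\log_2b$, and $AH=G^2$. Hence $(P_1,-2P_2,P_3)$ gives total mass zero to every Voronoi cell, for every $\psi$. With the gate and $\psi\ge3$, the same three KMEs are linearly independent.

**(b) Two references.** Let $m$ be even, $V=m/2+2$, and $T$ the unit ball. Take the pairwise non-similar views $f_v(t)=(I+v\,e_1e_1^\top)^{1/2}t$. Let $\nu_v$ be $(-1)^v\binom{V-1}{v-1}$ times Lebesgue measure on a ball containing all cells. If the latent references differ by $a$, the cell in view $v$ has volume $c_m(|a|^2+v\langle a,e_1\rangle^2)^{m/2}$. This is a polynomial in $v$ of degree at most $V-2$, so its $(V-1)$th difference vanishes. Thus $\nu$ is invisible at $\psi=2$ but nonzero on every data domain. Three planar views already suffice, and the parity condition in Lemma 1 is necessary.

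**(c) Smooth views.** Choose nonzero smooth maps $b_1,\dots,b_{\psi+1}:\mathbb R^m\to\mathbb R^m$ with disjoint compact supports and $\sup\|Db_i\|<1$. For each $J\subset\{1,\dots,\psi+1\}$, take the diffeomorphism $f_J=\mathrm{id}+\sum_{i\in J}b_i$ as a view. These maps are distinct and agree on an open set, so no two are similar. Any $\psi$ references miss the support of some $b_i$, and then views $J$ and $J\triangle\{i\}$ have identical cells. Hence $\nu_J=(-1)^{|J|}\delta_0$ is invisible.

**(d) Disconnected domains.** Let view 1 be uniform on two unit balls with centers $10$ apart. Obtain view 2 by translating one ball until the centers are $20$ apart. In both views, a cell meets only the ball containing its center, and references in the other ball impose no constraint on that ball. Every object therefore has the same features in the two views, which are not similar.

**(e) Point masses.** On $\mathbb R$, put $f(z)=z(1+\epsilon\sin(2\pi\log_2|z|))$ and $f(0)=0$. For small $\epsilon>0$ this map is increasing, odd, and not affine, and $f(2z)=2f(z)$. Now $0\in C(z,z')$ exactly when $z'$ is not strictly between $-z$ and $2z$. So $\delta_0$ has the same KME in the views $X$ and $f(X)$, for example with Gaussian $X$.

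## 5 Conclusion

A shared-reference KME encodes the geometry of its view as well as its distribution. Under the conditions of Theorem 1, an alignment loss between two such KMEs can vanish only if one view is a similar copy of the other on the cluster. For analytic views, three gated references make duplicated views the only source of collisions. Quantitative stability is a natural next problem.

## A LIMITATIONS

The results concern Euclidean distances and exact equality for the population kernel. They give no finite-sample rate or clustering guarantee. The measures in example (b) extend beyond the data domains. We do not know whether two references suffice in Theorem 2 for measures carried by those domains. Theorem 3 gives a necessary condition for a collision and does not claim that conformality produces one.

## B PROOF FOR TWO ARBITRARY VIEWS

For $d\ge2$, a homeomorphism $f$ between domains of $\mathbb R^d$ is *quasiconformal* if $f\in W^{1,d}_{\rm loc}$ and $\|Df\|^d\le K|\det Df|$ almost everywhere. We use three classical facts.

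- **(F1)** A quasiconformal map and its inverse preserve null sets, and the change-of-variables formula holds (Väisälä, 1971, §§33–34).
- **(F2)** If $K=1$, then $f$ is holomorphic or antiholomorphic for $d=2$, and Möbius for $d\ge3$ (Gehring, 1962; Reshetnyak, 1967). In particular, $f$ is smooth and $Df=\lambda O$ with $\lambda>0$ and $O$ orthogonal. If $\lambda$ is constant, $f$ is a similarity.
- **(F3)** A map is differentiable at almost every point where $\limsup_{h\to0}|f(z+h)-f(z)|/|h|<\infty$ (Stepanov's theorem).

Write $p,q$ for the densities of $P,Q$, and let $\Gamma=\operatorname{supp}\pi$.

### B.1 The joint law lies on a graph

The $P$-mass of the first cell is continuous in the references. Indeed, if $z_1$ differs from every other $z_j$, the ties form a Lebesgue-null set. If $z_1=z_j$, nearby cells have volume tending to zero. The same holds for $Q$.

Hence (2) holds everywhere on $\Gamma^\psi$. Taking references $2,\dots,\psi$ equal gives
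$$P(C(z,z'))=Q(C(w,w'))\qquad\text{for all }(z,w),(z',w')\in\Gamma. \tag{3}$$

The first projection of $\Gamma$ is dense in $U$. Fix $z\in U$ and choose $r>0$ with $P(B(z,3r))<1/2$. Choose $(z^*,w^*)\in\Gamma$ with $|z^*-z|<r$. If $(z',w')\in\Gamma$ and $|z'-z|<r$, then (1) and (3) give
$$Q\big(B(w^*,|w'-w^*|/2)\big)\le P(C(z^*,z'))<1/2.$$
All such $w'$ therefore lie in a bounded set.

Since $\Gamma$ is closed, it contains a sequence $(z_n,w_n)$ converging to some $(z,w)\in\Gamma$, with $z_n\ne z$. We have $Q(C(w,w_n))=P(C(z,z_n))>0$, so $w\in\operatorname{supp}Q$. If also $(z,\tilde w)\in\Gamma$, then $Q(C(w,\tilde w))=P(\{z\})=0$, and (1) forces $\tilde w=w$.

Thus $\Gamma\cap(U\times\mathbb R^{d'})$ is the graph of a map $f:U\to\operatorname{supp}Q$. The map is locally bounded with closed graph, hence continuous. It is injective by (3). By symmetry there is also a continuous injection $U'\to\mathbb R^d$. Invariance of domain gives $d=d'$ and shows that $f$ is a homeomorphism onto an open set.

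It remains to prove that $f$ is a similarity and that $Q=f_\#P$.

### B.2 The map is conformal when $d\ge2$

Let $\bar B(z,3r)\subset U$, $|z'-z|\le r$, and $|z''-z|=3r$. By (1), $P(C(z,z'))<P(C(z,z''))$. Equations (1) and (3) then give
$$|f(z'')-f(z)|>\tfrac12|f(z')-f(z)|.$$
Put $L(z,r)=\max_{|z'-z|\le r}|f(z')-f(z)|$. The ball $B(f(z),L(z,r)/2)$ misses the boundary of the open set $f(B(z,3r))$, so it lies inside that set. With the locally finite measure $\sigma(A)=\operatorname{vol}f(A)$, we obtain
$$L(z,r)^d\le K_d\,\sigma(B(z,3r)). \tag{4}$$

For compact $A\subset U$ and small $h$, Fubini's theorem and (4) give
$$\int_A\frac{|f(z+h)-f(z)|^d}{|h|^d}\,dz\le K_d'\,\sigma\big(A+B(0,3|h|)\big).$$
Thus $f\in W^{1,d}_{\rm loc}$. The measure $\sigma$ has a finite Lebesgue derivative almost everywhere, so (4) and (F3) make $f$ differentiable almost everywhere. At a point of differentiability, that derivative is at most $|\det Df|$. Letting $r\to0$ in (4) shows that $f$ is quasiconformal.

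By (F1), almost every $z\in U$ has three properties: it is a Lebesgue point of $p$ with $p(z)>0$, its image is a Lebesgue point of $q$, and $f$ is differentiable there. Apply (3) to $z$ and $z+\epsilon h$, divide by $c_d\epsilon^d$, and let $\epsilon\to0$. By (1),
$$p(z)|h|^d=q(f(z))\,|Df(z)h|^d\qquad\text{for all }h. \tag{5}$$
So $Df(z)$ is a positive multiple of an orthogonal matrix, and $p=(q\circ f)|\det Df|$. By (F1), $Q(f(A))=P(A)$ for Borel $A\subset U$. Both measures have mass one, so $Q=f_\#P$. Moreover, (F2) applies.

### B.3 The scale factor is constant

Suppose $\nabla\log\lambda$ is nonzero at some point. Take that point as the origin and write $\nabla\log\lambda(0)=ae$ with $a>0$ and $|e|=1$. Integrating $Df$ along a segment and expanding at its midpoint gives, uniformly for $x,x'\in\bar B(0,\epsilon)$,
$$|f(x)-f(x')|=\lambda(0)\,|x-x'|\Big(1+\tfrac a2\langle x+x',e\rangle+O(\epsilon^2)\Big).$$

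Let $z'=\epsilon e$. Every $x\in C(0,z')$ satisfies $|x|\le\epsilon$, $\langle x,e\rangle\le\epsilon/2$, and $|x-z'|\ge\max(|x|,\epsilon/2)$. For small $\epsilon$, the expansion therefore yields
$$|f(x)-f(0)|<|f(z')-f(0)|,\qquad |f(x)-f(0)|<|f(x)-f(z')|.$$
Both inequalities persist on a neighborhood of the compact set $C(0,z')$, and that neighborhood has strictly larger $P$-mass. Since $Q=f_\#P$, we get $Q(C(f(0),f(z')))>P(C(0,z'))$, contradicting (3).

Hence $\lambda$ is constant on the connected set $U$, and $f$ is a similarity.

### B.4 The case $d=1$

After a reflection, $f$ is increasing. Its image is open and lies in the closure of the interval $U'$, so $f(U)\subset U'$.

For $z<z'$, the cells $C(z,z')$ and $C(z',z)$ tile $[2z-z',2z'-z]$. Hence (3) gives
$$Q(f([z,z']))\le P([2z-z',2z'-z]).$$
Summing over increasingly fine equal partitions of a compact interval $I\subset U$ gives $Q(f(I))\le3P(I)$. Partitioning $f(I)$ instead gives $P(I)\le3Q(f(I))$. So $f$ and $f^{-1}$ preserve null sets and, being monotone and continuous, are locally absolutely continuous. Equation (5) follows as before, and $Q=f_\#P$.

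Let $z$ range over a compact subinterval and let $h>0$ be small. Since $C(z,z+h)=[z-h,z+h/2]$, the intervals
$$[f(z-h),\,f(z+h/2)]\quad\text{and}\quad\big[2f(z)-f(z+h),\ \tfrac12(f(z)+f(z+h))\big]$$
have equal $Q$-mass. As $q>0$ almost everywhere nearby, their left endpoints and their right endpoints differ with the same sign.

Let $s(z,h)$ be the sign of $\Delta_h(z)=f(z+h)-2f(z)+f(z-h)$. The last observation and its mirror image give
$$s(z,h)=-s(z+h/2,h/2)=-s(z-h/2,h/2).$$
It follows that $s(z\pm h,h)=s(z,h)$, and then that $s(z,2h)=-s(z,h)$. But
$$\Delta_{2h}(z)=\Delta_h(z-h)+2\Delta_h(z)+\Delta_h(z+h)$$
gives $s(z,2h)=s(z,h)$. So all small second differences vanish, and the continuous map $f$ is affine. This proves Theorem 1. □

## C PROOF FOR MANY ANALYTIC VIEWS

Similar views produce colliding point masses, so only the first assertion of Theorem 2 needs proof. Fix $t_0\in T^\circ$. By relabeling the views, it suffices to show that $\nu_1$ vanishes near $f_1(t_0)$.

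### C.1 Reduction to three nearby references

Let $t_1,\dots,t_\psi$ be the latent references. Each view has a density, because $T^\circ$ has full measure. By Fubini's theorem, for almost every $(t_1,t_3)$, each $|\nu_v|$ gives zero mass to the points at which a defining inequality of $C(f_v(t_1),f_v(t_3))$ is an equality.

For almost every $(t_1,t_2,t_3)$, we may let $t_4,\dots,t_\psi\to t_3$ through tuples satisfying (2). Dominated convergence gives
$$\sum_v\int a_{v,y}(t_1,t_2)\,a_{v,y}(t_1,t_3)\,\nu_v(dy)=0\quad\text{almost everywhere}, \tag{6}$$
where $a_{v,y}(t_1,t)=\mathbb I[y\in C(f_v(t_1),f_v(t))]$.

For each $v$, choose an analytic chart $t\mapsto(f_v(t),s)$ around $t_0$, inside $T^\circ$. For a small common $\eta>0$, we may take it bi-Lipschitz, with range $B(f_v(t_0),12\eta)$ times a ball in $\mathbb R^{m-d_v}$.

Use the chart of view 1 as coordinates $t=(z,s)$. Let $N$ be a product of balls around $t_0$ in these coordinates. Take it small enough to lie in every chart and to satisfy $f_v(N)\subset B(f_v(t_0),\eta)$ for all $v$. On $N^2$, the function $a_{v,y}$ vanishes unless $|y-f_v(t_0)|<3\eta$. We consider only such $y$.

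### C.2 Mixed derivatives and their sheets

Fix $(v,y)$, move the origin of view $v$ to $y$, and write $w=f_v(t_1)$. Then $|w|<4\eta$, and $w\ne0$ for almost every $t_1$. The function $a_{v,y}(t_1,\cdot)$ indicates that
$$f_v(t)\notin B(w,|w|)\cup B(0,|w|).$$
By the divergence theorem, its gradient is surface measure on the preimage of the boundary of this union, times a unit normal. Its total variation on $N$ is bounded uniformly in $t_1$ and $y$.

The distribution
$$\Lambda_{v,y}=\nabla_{t_2}\nabla_{t_3}\big[a_{v,y}(t_1,t_2)\,a_{v,y}(t_1,t_3)\big]$$
is therefore a matrix-valued measure on $N^3$ with uniformly bounded variation. Differentiating (6) gives
$$\sum_v\int\Lambda_{v,y}\,\nu_v(dy)=0. \tag{7}$$
This is an identity of finite measures, so it can be tested against bounded Borel functions.

Each $\Lambda_{v,y}$ is a sum of four parts, carried by four *sheets*. In the chart of view $v$, a sheet consists of triples $t_1=(w,s_1)$, $t_2=(w_2,s_2)$, $t_3=(w_3,s_3)$, with the $s_i$ free and the $w_i$ given as follows.

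- If $d_v\ge2$, then $w_i=\alpha_iw+|w|u_i$, where $0<|w|<4\eta$ and $|u_i|=1$. The sheet is indexed by $\alpha_2,\alpha_3\in\{0,1\}$.
- If $d_v=1$, then $w_i=\beta_iw$, where $|w|<4\eta$. The sheet is indexed by $\beta_2,\beta_3\in\{2,-1\}$.

The sheets may leave $N^3$, but their points stay in the chart. Each sheet is parametrized analytically by a connected manifold. The corresponding part of $\Lambda_{v,y}$ is absolutely continuous with respect to the image of volume on that manifold.

### C.3 Only similar views share a sheet

Define the analytic function
$$H(t_1,t_2,t_3)=\begin{cases}|f_1(t_2)-f_1(t_1)|^2-|f_1(t_3)-f_1(t_1)|^2,&d_1\ge2,\\ 2f_1(t_2)+f_1(t_3)-3f_1(t_1),&d_1=1.\end{cases}$$
Call a sheet *principal* if $(\alpha_2,\alpha_3)=(1,1)$ or $(\beta_2,\beta_3)=(2,-1)$. Direct substitution shows that $H$ vanishes on the principal sheets of view 1.

**Lemma 2 (Sheet rigidity).** *If $H$ vanishes identically on a sheet of $(v,y)$, then the sheet is principal and view $v$ is similar to view 1.*

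*Proof.* Write $F(w,s)$ for $f_1$ in the chart of view $v$, with the origin at $y$. Its derivative is surjective everywhere.

*Case $d_1\ge2$.* On the sheet, the distance $|F(w_2,s_2)-F(w,s_1)|$ equals an expression involving only $t_1$ and $t_3$. It therefore does not depend on $s_2$ or $u_2$. Letting $w\to0$ shows that $F(0,s)$ is constant in $s$, and we take the constant to be zero. Hence $A_s=D_wF(0,s)$ is surjective, and $d_v\ge d_1\ge2$.

If $\alpha_2=0$, the choice $u_2=w/|w|$, $s_2=s_1$ makes the distance zero. Then $F(\cdot,s_1)$ is constant on small spheres around $0$, which gives $A_{s_1}=0$, a contradiction. So $\alpha_2=1$, and likewise $\alpha_3=1$.

The choice $u_2=-w/|w|$ now shows that the distance equals $|F(w,s_1)|$. Equivalently, for small $w\ne0$,
$$2\langle F(w,s_1),F(w',s_2)\rangle=|F(w',s_2)|^2\quad\text{whenever}\quad2\langle w,w'\rangle=|w'|^2. \tag{8}$$
The constraint defines a cone, so (8) holds on that cone in each Taylor degree separately.

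In degree two, put $w=w'/2+h$ with $h\perp w'$. This gives
$$\langle h,A_{s_1}^\top A_{s_2}w'\rangle=0,\qquad\langle w',A_{s_1}^\top A_{s_2}w'\rangle=|A_{s_2}w'|^2.$$
By the first identity, every vector is an eigenvector of $A_{s_1}^\top A_{s_2}$, so this matrix is scalar. By the second, it equals $A_{s_2}^\top A_{s_2}$. Thus $A_s$ is an invertible linear similarity independent of $s$, and $d_v=d_1$. Composing $F$ with its inverse, we may assume $A_s=I$.

Fix $s_1=s_2=s$. Suppose $F(w,s)=w+G(w)+O(|w|^{n+1})$, where $G$ is homogeneous of degree $n\ge2$. Degree $n+1$ of (8) reads
$$\langle G(w),w'\rangle=\langle w'-w,G(w')\rangle.$$
For unit vectors $x,e$ with $\tau=\langle x,e\rangle\ne0$, the pair $(w,w')=(x,2\tau e)$ lies on the cone. Hence
$$\langle G(x),e\rangle=(2\tau)^{n-1}\langle2\tau e-x,G(e)\rangle.$$
Taking $x=e$ gives $\langle G(e),e\rangle=0$. Therefore $\langle G(x),e\rangle=-(2\tau)^{n-1}\langle G(e),x\rangle$. Applying this twice gives
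$$\big(1-(2\tau)^{2n-2}\big)\langle G(x),e\rangle=0,$$
and continuity yields $G=0$.

By induction on $n$, $F(w,s)=w$ near $w=0$. So $f_1=S\circ f_v$ on an open set for a similarity $S$. By analyticity this holds on all of $T$.

*Case $d_1=1$.* On the sheet, $2F(w_2,s_2)=3F(w,s_1)-F(w_3,s_3)$ does not depend on $s_2$ or $u_2$. Thus $F$ does not depend on $s$. If $d_v\ge2$, then $F$ is constant on each sphere $\{\alpha_2w+|w|u:|u|=1\}$. Letting $w\to0$ gives $DF(0)=0$, a contradiction.

So $d_v=1$ and $2F(\beta_2w)+F(\beta_3w)=3F(w)$. The coefficient of $w^n$ in $F$ vanishes unless $2\beta_2^n+\beta_3^n=3$. The linear coefficient is nonzero, which forces $(\beta_2,\beta_3)=(2,-1)$. Since $2^{n+1}+(-1)^n>3$ for $n\ge2$, $F$ is affine, and we conclude as before. □

### C.4 Recovering the measure

An analytic function on a connected manifold is either identically zero or nonzero almost everywhere. No other view is similar to view 1. By Lemma 2, restricting (7) to $\{H=0\}$ therefore removes everything except the principal parts $\Lambda^*_{1,x}$ of view 1:
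$$\int\Lambda^*_{1,x}\,\nu_1(dx)=0. \tag{9}$$

Write $d=d_1$ and $N=N_z\times N_s$. Fix $\chi\in C_c(N_z)$, and let $2\epsilon$ be less than the distance from its support to $\partial N_z$.

If $d\ge2$, put $r=|x-z_1|$ and $z_i=z_1+ru_i$. Each of the two gradient factors in $\Lambda^*_{1,x}$ has $z$-component
$$u_i\ \mathbb I\big[\langle u_i,x-z_1\rangle\le r/2\big]\ r^{d-1}\,du_i\,ds_i.$$
Test the $(z_2,z_3)$ block of (9) against
$$\chi(z_1)\,\mathbb I[\epsilon<r<2\epsilon]\,r^{-2(d-1)}\,u_2u_3^\top.$$
Here $r$ is read off as $|z_2-z_1|$ and $u_i$ as the direction of $z_i-z_1$, so the test function does not depend on $x$. Each integral over $u_i$ is a positive constant by rotation invariance. We obtain
$$\int\nu_1(dx)\int_{\epsilon<|z-x|<2\epsilon}\chi(z)\,dz=0. \tag{10}$$

If $d=1$, the $(z_2,z_3)$ entry of $\Lambda^*_{1,x}$ is
$$-dt_1\,\delta_{2z_1-x}(dz_2)\,\delta_{2x-z_1}(dz_3)\,ds_2\,ds_3.$$
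Testing against $\chi(z_1)\,\mathbb I[\epsilon<|z_2-z_1|<2\epsilon]$ again gives (10).

Divide (10) by the volume of the annulus and let $\epsilon\to0$. This gives $\int\chi\,d\nu_1=0$ for every $\chi\in C_c(N_z)$. Hence $\nu_1$ vanishes on $N_z$, which proves Theorem 2. □

## D PROOF FOR MANIFOLD VIEWS

Regard each $\nu_v$ as a measure on $T$ through $f_v$, and let $\epsilon\to0$ along a fixed sequence. By Fubini's theorem, almost every $a=(a_2,\dots,a_\psi)$ has the following property. For each $\epsilon$ in the sequence, (2) holds for the references $t,t+\epsilon a_2,\dots,t+\epsilon a_\psi$, for almost every $t$ that keeps them in $T$. Fix such an $a$, with every $a_j\ne0$.

Multiply (2) by $\epsilon^{-m}\chi(t)$ with $\chi\in C_c(T)$, integrate over $t$, and substitute $t=y-\epsilon b$. For small $\epsilon$ this gives $\sum_v\int I_{v,\epsilon}\,d\nu_v=0$, where
$$I_{v,\epsilon}(y)=\int\chi(y-\epsilon b)\prod_{j\ge2}\mathbb I\Big[f_v(y)\in C\big(f_v(y-\epsilon b),\,f_v(y-\epsilon b+\epsilon a_j)\big)\Big]\,db.$$

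Since $f_v$ is a $C^1$ embedding, there is $c>0$ such that
$$|f_v(y)-f_v(t)|\ge c\min(1,|y-t|)\qquad\text{for }t\in\operatorname{supp}\chi,\ y\in T.$$
Wherever the integrand is nonzero, the gate gives $|f_v(y)-f_v(t)|=O(\epsilon)$. So $b$ is confined to a fixed ball, and $I_{v,\epsilon}$ is uniformly bounded.

By differentiability at $y$, the indicators converge for almost every $b$ to those of the cells in the norm of $g_v(y)$. Hence $I_{v,\epsilon}(y)\to\chi(y)W_{g_v(y)}(a)$. Dominated convergence gives
$$\sum_v\int\chi(y)\,W_{g_v(y)}(a)\,\nu_v(dy)=0\qquad\text{for all }\chi\in C_c(T).$$

Let $\rho=\sum_v|\nu_v|$ and $\gamma_v=d\nu_v/d\rho$. Apply the last identity to a countable dense set of admissible $a$, and use continuity in $a$. For $\rho$-almost every $y$, the function $\sum_v\gamma_v(y)W_{g_v(y)}$ then vanishes identically. If $y\notin E$, Lemma 1 forces every $\gamma_v(y)$ to be zero. Thus $\rho(T\setminus E)=0$, which proves Theorem 3. □
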